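# Tail-Optimized Caching with Vanishing Regret for Birth–Death Conversations

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Li, Moallemi and Peng (2025) state that their eviction rule, ET-LRU, minimizes tail excess latency in a birth–death model of LLM conversations. Their analysis lets all return intensities decay at one exponential rate, which is not the posterior of that model. We show that ET-LRU can cost arbitrarily many times more than LRU, and we prove a guarantee that covers the model itself.

Let conversations be i.i.d., with a known law, bounded return intensities, and lengths having all moments finite. Let them be born at a Poisson rate $O(C)$, where $C$ is the cache capacity. Suppose that log-intensities decay at rates between $\mu>0$ and $\nu$, that each conversation keeps its return and prompt laws, and that the loss is nondecreasing, Lipschitz and convex. Then eviction by posterior value has regret $O((\nu-\mu)T/C)$ over every horizon $T\ge1$, even against online policies that reload blocks for free. The case $\nu=\mu$ recovers the earlier exact optimality. At proportional load the regret per request is $O(C^{-2})$, and this order is tight for the policy.

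Without convexity, or with laws that change from turn to turn, the regret is $O(1/C)$ per request, which gives a guarantee for latency percentiles. A load-dependent variant attains the same rate in the long run for non-monotone Lipschitz intensities with an integrable envelope.

## 1 Introduction

**Eviction Shapes the Latency Tail.** An LLM server keeps the KV cache of a conversation so that the next turn need not recompute its history. When memory runs out, the eviction rule decides which later requests will be slow. Zhang et al. (2025) measure the effect by *Tail Excess Latency* (TEL), which charges $(n-\xi)^+$ to a request with $n$ uncached blocks. Their Theorem 2 states that a greedy rule, Expected-Tail-Optimized LRU (ET-LRU), is optimal in the following model. Conversations are born as a Poisson process, issue turns at individual rates $\lambda$, and die unobserved at rate $\mu$.

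**The Challenge of Unobserved Departures.** That analysis gives a conversation idle for time $a$ the return intensity $\lambda e^{-\mu a}$. This omits the evidence that silence provides about death. The posterior intensity is

$$h(a)=\frac{\lambda(\lambda+\mu)}{\lambda+\mu e^{(\lambda+\mu)a}},\qquad -(\log h)'=\lambda+\mu-h\in[\mu,\lambda+\mu].\tag{1}$$

With a common decay rate, idle blocks never change rank. Under (1) they do, so an evicted block can become more valuable than a retained one. Greedy eviction is then no longer exactly optimal, and the question is how much it loses.

**Existing Approaches.** Later work treats richer conversation dynamics through fluid limits, in which traffic and capacity grow together. Gao et al. (2026) optimize over a family of quota policies in the limit. For a joint routing and retention problem of scale $n$, Miao et al. (2026) prove a shortfall of $O(\sqrt{n\log n})$ from a fluid benchmark.

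**Our Approach: Posterior Tail-Optimized LRU (PT-LRU).** We keep the greedy rule and supply the true intensities. We compare it with a server that may reload any block for free, so both sides see the same traffic fluctuations. The eviction threshold fluctuates on the scale $C^{-1/2}$, but an evicted block loses value steadily. Heuristically, it can regain the threshold only within time $O(1/C)$. Only $O(1)$ blocks are therefore misplaced at a time, each with a value error of $O(1/C)$.

**Theoretical Guarantees.** Assume i.i.d. conversations with a known law, bounded intensities, and lengths with all moments finite. Let the Poisson birth rate be proportional to $C$, and let the loss be nondecreasing and Lipschitz.

1. Suppose log-intensities decay at rates in $[\mu,\nu]$, the loss is convex, and each conversation keeps its return and prompt laws. Then the regret of PT-LRU, summed over *all* requests up to time $T\ge1$, is $O((\nu-\mu)T/C)$ (Theorem 1). This covers the birth–death model, and gives exact optimality when $\nu=\mu$.
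2. In the birth–death model, PT-LRU can have regret $\Omega(T/C)$ (Theorem 2). ET-LRU can have regret $\Omega(CT)$ and an arbitrarily large cost ratio (Proposition 1).
3. Under the decay assumption alone, PT-LRU has regret $O(1/C)$ per request (Theorem 3). This applies to service-level objective (SLO) violations, and hence to percentiles (Corollary 1).
4. For positive Lipschitz intensities with a nonincreasing integrable envelope, a load-dependent variant has long-run regret $O(1/C)$ per request (Theorem 4). This includes log-normal return times.

Section 2 reviews related work. Section 3 gives the model and benchmark, and Section 4 the policy. Sections 5 and 6 state the guarantees, and Section 7 concludes. The main proofs are in the appendices.

## 2 Related Work

**Stochastic Caching and Paging.** Ranking objects by hazard rate is an established idea. Panigrahy et al. (2021) use it to bound the hit probability of non-anticipative policies, and our Lemma 1 adapts their bound to prefixes. Carrasco et al. (2024) study the large-scale limit of this ranking and show that timer policies are asymptotically optimal for decreasing hazards. For unweighted paging against a known distribution, Pabbaraju and Vakilian (2025) prove a factor 2 relative to the best online policy, improving the analysis of Lund et al. (1999).

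**Timers and Index Policies.** The timers in Section 6 come from Lagrangian relaxation (Whittle, 1988) and timer optimization (Ferragut et al., 2016). For restless bandits with finitely many states, non-degeneracy and attractor conditions give exponentially small optimality gaps (Gast et al., 2020). Our state space is continuous, and we impose no condition on a fluid solution.

**Prompt Caching for LLM Inference.** The TEL objective, the birth–death model and the greedy marginal-value rule are due to Zhang et al. (2025). Gao et al. (2026) derive the mean-field hit ratio of LRU for more general conversations. The model of Miao et al. (2026) includes admission and routing and maximizes throughput, so their result and ours are not nested.

**Our work.** We contribute a finite-capacity analysis of greedy eviction when block rankings cross. At scale $n$, our regret per unit time is $O(1/n)$ in Theorem 1 and $O(1)$ in Theorems 3 and 4. We know of no earlier bounds of these orders for multi-turn caching with crossing rankings.

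## 3 The Free-Reload Benchmark

**Conversation Model.** The system is empty at time 0. Conversations are born at Poisson rate $\Lambda$, have their first turn at birth, and are otherwise i.i.d. The server observes past turns and any labels they carry, such as a turn rate.

Given a conversation's history through a turn, the gap $G\in(0,\infty]$ to its next turn has a hazard function $h$:

$$\mathbb P(G>a)=\exp\Big(-\int_0^a h\Big).$$

The next prompt length $Q$ is conditionally independent of $G$. Both $h$ and the law of $Q$ are known and may depend on the history. The law of response lengths is arbitrary.

Let $J$ be the number of turns of a conversation and $B$ its final length in blocks. **Throughout, $B$ has finite moments of all orders and hazards are uniformly bounded.** We choose the time unit so that $h\le1$.

**Caching State.** Conversation $i$ has history length $L_i(t)$ and a cached prefix of length $X_i(t)\le L_i(t)$, with $\sum_iX_i(t)\le C$. Conversations share no blocks. An *online policy* uses only past observations and may raise $X_i$ only just after serving a turn of $i$. A *reloading policy* also uses only past observations, but may raise $X_i$ at any time for free.

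**Latency Objective.** A request costs $\phi(L_i+Q-X_i)$, where $\phi(0)=0$ and $0\le\phi(n+1)-\phi(n)\le1$. TEL is $\phi(n)=(n-\xi)^+$, and the SLO loss is $\phi(n)=\mathbf 1\{n>\xi\}$. Let $\mathrm{Cost}_T(\pi)$ be the expected total cost of policy $\pi$ on $[0,T]$, and let $\mathrm{OPT}_T$ be its infimum over online policies.

**Block Values.** A cached prefix of length $x$ saves, at the next turn,

$$s_i(x)=\mathbb E_Q[\phi(L_i+Q)-\phi(L_i+Q-x)],\qquad 0\le x\le L_i.$$

Let $\hat s_i$ be the least concave majorant of $s_i$. The block $b=(i,x)$ has *weight* and *value*

$$w_b=\hat s_i(x)-\hat s_i(x-1)\in[0,1],\qquad v_b(t)=w_b\,h_i(t),$$

where $h_i(t)$ is the hazard at the current idle time. Weights are nonincreasing in $x$. We have $\hat s_i(x)=s_i(x)$ at $x=0$, at $x=L_i$, and wherever $w_{(i,x)}>w_{(i,x+1)}$. If $\phi$ is convex, then $\hat s_i=s_i$.

Let $S^\pi(t)=\sum_ih_i(t)s_i(X_i(t))$ be the savings rate of $\pi$. Let $V(t)$ be the sum of the $C$ largest values, or of all values if there are fewer blocks. Write $\varnothing$ for the policy that caches nothing.

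**Lemma 1 (Benchmark).** *Every online or reloading policy satisfies*

$$\mathrm{Cost}_T(\pi)=\mathrm{Cost}_T(\varnothing)-\mathbb E\int_0^TS^\pi(t)\,dt\ \ge\ \mathrm{Cost}_T(\varnothing)-\mathbb E\int_0^TV(t)\,dt=:\mathrm{LB}_T.$$

*The same holds with $T$ replaced by the time of the $M$-th request.*

*Proof.* First turns save nothing. Later turns of conversation $i$ have stochastic intensity $h_i(t)$, and a turn at time $t$ saves $s_i(X_i(t^-))$ in conditional expectation. The identity is the defining property of a stochastic intensity, which also holds up to a stopping time. Finally, $S^\pi(t)\le\sum_ih_i(t)\hat s_i(X_i(t))$, and this is a sum of at most $C$ block values. ∎

## 4 Posterior Tail-Optimized LRU

Our policies run LRU on a modified clock.

**Definition 1 (Age rule).** An age rule with speeds $[\mu,\nu]$ gives each block a right-continuous age $y_b(t)\in[0,\infty]$. The age is determined by the history of the block's own conversation, including any coin tossed for it. We require that:

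- while the conversation is idle, the age either stays infinite or grows continuously at a speed in $[\mu,\nu]$;
- within a conversation, ages are nondecreasing in position, and blocks of equal weight have equal ages.

> **Algorithm 1.** After serving a turn of conversation $i$:
> 1. Update the ages of its blocks and add all of them to the cache.
> 2. While more than $C$ blocks are cached, evict a block of greatest age, choosing one that is last in its cached prefix.

**Definition 2 (PT-LRU).** PT-LRU is Algorithm 1 with $y_b(t)=-\log v_b(t)$.

PT-LRU needs neither the birth rate, the horizon, nor the law of the responses. For TEL and $h(a)=\lambda e^{-\mu a}$, it is ET-LRU.

## 5 Near-Optimality of PT-LRU in a Stochastic Conversation Model

We use two assumptions.

- **(A1) Temporal locality.** There are $0<\mu\le\nu$ such that every hazard is positive and continuously differentiable, with $\mu\le-(\log h)'\le\nu$.
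- **(A2) Convex loss and persistent laws.** The loss $\phi$ is convex. Each conversation has the same hazard and next-prompt law after all of its turns, although these may differ between conversations.

Under (A1), PT-LRU uses an age rule with speeds $[\mu,\nu]$. In the birth–death model,

$$\mathbb P(G>a)=\frac{\mu+\lambda e^{-(\lambda+\mu)a}}{\lambda+\mu},$$

which gives (1). That model with TEL therefore satisfies both assumptions, with $\nu=\mu+\sup\lambda$.

**Theorem 1 (Vanishing Regret).** *Assume (A1) and (A2).*

*(a) If $\nu=\mu$, then $\mathrm{Cost}_T(\text{PT-LRU})=\mathrm{LB}_T=\mathrm{OPT}_T$ for all $C$, $\Lambda$ and $T$. PT-LRU is also optimal for the first $M$ requests, for every $M$.*

*(b) For every $\Gamma>0$ there is a constant $K$, depending only on $\Gamma,\mu,\nu$ and the moments of $B$, such that for all $C\ge1$, $\Lambda\le\Gamma C$ and $T\ge1$,*

$$\mathrm{Cost}_T(\text{PT-LRU})\ \le\ \mathrm{LB}_T+K(\nu-\mu)\frac TC\ \le\ \mathrm{OPT}_T+K(\nu-\mu)\frac TC.$$

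The proof, in Appendix A, bounds the regret on each sample path by a quantity that depends only on the traffic. A local estimate for Poisson sums then controls that quantity. We note three consequences.

- **Larger systems lose less in total.** With $\Lambda=\Gamma C$, the request rate grows with $C$ while the regret of the whole server per unit time tends to zero. The regret per request is $O(C^{-2})$. If first prompts have positive expected loss, the ratio to the optimum is $1+O(C^{-2})$.
- **The earlier theorem is the case $\nu=\mu$.** The belief dynamics of Zhang et al. describe hazards $\lambda e^{-\mu a}$. Part (a) gives their conclusion for those dynamics, and extends it to convex losses and reloading competitors. Its proof is pathwise and needs the boundedness and moment assumptions only to keep expected costs finite.
- **The homogeneous corollaries survive.** Take TEL with a common turn rate, and either $\xi=0$ or deterministic prompts with integer $\xi$. All weights are then 0 or 1, so PT-LRU orders the blocks of weight 1 by idle time. Lemma 2 applied to this unit-speed age shows that the cache always holds the largest values. Thus LRU and the T-LRU rule of Zhang et al. are exactly optimal in these respective cases, also under (1).

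Call a model *unit-page* if $\phi(n)=n$, first prompts have length 1, and all other prompts and all responses have length 0. This is TEL with $\xi=0$, and each conversation is a single page.

**Theorem 2 (Tightness).** *There are a unit-page birth–death model with two turn rates and constants $\Gamma,c>0$ such that, with $\Lambda=\Gamma C$ and for all sufficiently large $C$ and $T$,*

$$\mathrm{Cost}_T(\text{PT-LRU})\ge\mathrm{OPT}_T+c\,T/C.$$

The competitor here is an ordinary online policy, so the rate in Theorem 1 is not an artifact of the benchmark. The next result shows that the posterior correction is needed.

**Proposition 1 (Failure of ET-LRU).** *For every $n\ge1$ there is a unit-page birth–death model with two turn rates and $\Lambda$ proportional to $C$ such that, for all sufficiently large $C$ and $T$,*

$$\mathrm{Cost}_T(\text{ET-LRU})\ge n\Lambda T/8,\qquad \mathrm{Cost}_T(\text{LRU})\le2\Lambda T.$$

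Theorem 2 of Zhang et al. therefore holds for their belief dynamics but not for the birth–death process itself. Appendices B and C prove the two lower bounds.

## 6 Percentiles and General Return Times

**Non-Convex Losses.** TEL is a convex surrogate for a latency percentile. The concave majorant in the block weights lets PT-LRU handle the SLO loss directly.

**Theorem 3 (Non-Convex Losses).** *Assume (A1). For every $\Gamma>0$ there is a constant $K$, depending only on $\Gamma,\mu,\nu$ and the moments of $B$, such that for every loss $\phi$ as in Section 3 and all $C\ge1$, $\Lambda\le\Gamma C$ and $T\ge1$,*

$$\mathrm{Cost}_T(\text{PT-LRU})\le\mathrm{LB}_T+K\Lambda T/C.$$

Let $\mathrm{Viol}_\pi(\xi)$ be the expected number of requests in $[0,T]$ with more than $\xi$ uncached blocks, divided by the expected number of requests. For $\alpha\in(0,1)$, the $(1-\alpha)$-quantile of $\pi$ is the least integer $\xi\ge0$ with $\mathrm{Viol}_\pi(\xi)\le\alpha$.

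**Corollary 1 (Percentiles).** *In the setting of Theorem 3, let $\xi^*$ be the smallest $(1-\alpha)$-quantile of any online or reloading policy. Then PT-LRU with the SLO loss at $\xi^*$ has $\mathrm{Viol}(\xi^*)\le\alpha+K/C$.*

*Proof.* Apply Theorem 3 and divide by the expected number of requests, which is at least $\Lambda T$. ∎

**Non-Monotone Hazards.** Measured gaps between turns are close to log-normal (Fang et al., 2026), and such hazards rise before they fall. We cover them with the following assumption.

- **(A3)** All hazards are $H$-Lipschitz, positive on $(0,\infty)$, and bounded by one nonincreasing integrable function $\bar h$.

A log-normal gap with a fixed continuation probability in $(0,1)$ satisfies (A3).

Fix $\gamma=C/\Lambda$ and charge a rent $\rho>0$ per block per unit time. Keeping a block of weight $w$ until idle time $\tau$ earns the expected profit

$$\Phi(\tau)=\int_0^\tau\big(wh(a)-\rho\big)\,\mathbb P(G>a)\,da.\tag{2}$$

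At each turn, give each block of the conversation a timer $\tau_b\ge0$ that maximizes $\Phi$. Choose $\rho$, randomizing among maximizers if needed, so that

$$\mathbb E\sum_{\text{turns}}\ \sum_{\text{blocks}}\min(\tau_b,G)=\gamma,\tag{3}$$

where the sums run over one conversation. Appendix D shows that this is possible unless all weights vanish, in which case all policies have the same cost.

*Deadline LRU* evicts only on overflow. It first evicts blocks with $\tau_b=0$, and then the block whose deadline, its last turn time plus $\tau_b$, is earliest.

**Theorem 4 (Non-Monotone Hazards).** *Fix a conversation law satisfying (A3), a loss $\phi$ as in Section 3, and $\gamma>0$. There is a constant $K$ such that, for every $C\ge1$ and $\Lambda=C/\gamma$,*

$$\limsup_{T\to\infty}\frac{\mathrm{Cost}_T(\text{Deadline LRU})-\mathrm{OPT}_T}{T}\le K.$$

## 7 Future Directions and Conclusions

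Greedy eviction by posterior value can be suboptimal for birth–death conversations, but under our assumptions it loses only $O(C^{-2})$ per request at proportional load. The same analysis gives $O(1/C)$ for percentiles and, with timers, for non-monotone hazards.

Our constants are not optimized and grow with conversation length, so the bounds are informative when the cache holds many conversations. We have run no experiments. Theorem 2 concerns PT-LRU only, and an efficient exactly optimal policy for the general birth–death model remains open. So do the sharp rates in the settings of Theorems 3 and 4, and extensions to shared prefixes and learned hazards.

# Appendix

## A Proof of Theorems 1 and 3

Steps one to four apply to Algorithm 1 with any age rule. We assume that $\Lambda\le\Gamma C$ and that each turn is the last of its conversation with conditional probability at least $q>0$. Under (A1) we may take $q=e^{-1/\mu}$, and under (A3) we may take $q=\exp(-\int_0^\infty\bar h)$. In particular, $J$ has all moments finite.

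Put $\beta=\mu/2$ and define

$$N(t,u)=\#\{b:y_b(t)<u\},\qquad N^*(t,u)=\max_{0\le r\le t}\#\{b:y_b(t-r)\le u-\beta r\}.$$

These count all existing blocks, whether cached or not. Let $m=\mathbb EN$ and $W=N^*-N\ge0$. We set $N=0$ if either argument is negative. Write $S(t)$ for the savings rate of Algorithm 1.

### Step one: A sample-path bound

Fix $t$. Let $\ell$ be the minimum of $y_b(s)+\mu(t-s)$ over all evictions of a block $b$ at a time $s\le t$, with $\ell=\infty$ if there are none. If $\ell<\infty$, let $t-\sigma$ be the time of a minimizing eviction. The block evicted then had age $\ell-\mu\sigma\ge0$.

**Lemma 2.**

1. *Every block with $y_b(t)<\ell$ is cached. For $u\le\ell$, we have $N(t,u)\le C$ and $S(t)\ge\sum_{b:\,y_b(t)<u}v_b(t)$.*
2. *If $\ell<\infty$, then $N^*(t,u)>C$ for all $u\ge\ell-\beta\sigma$.*
3. *If $\ell<\infty$ and no turn increases an age, then the cache holds $C$ blocks at time $t$, all of age at most $\ell+(\nu-\mu)\sigma$.*

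*Proof.* (1) An uncached block was evicted at some time $s$ no earlier than its conversation's latest turn. Its age is therefore at least $y_b(s)+\mu(t-s)\ge\ell$.

For $u\le\ell$, the blocks of conversation $i$ with age below $u$ form a cached prefix, say of length $x$. This prefix does not separate blocks of equal weight, so $s_i(X_i)\ge s_i(x)=\hat s_i(x)$. Multiply by $h_i(t)$ and sum over $i$.

(2) At the minimizing eviction, at least $C+1$ blocks had age at most $\ell-\mu\sigma\le u-\beta\sigma$. Take $r=\sigma$ in the definition of $N^*$.

(3) After the turn at time $t-\sigma$, the cache holds $C$ blocks of age at most $\ell-\mu\sigma$. Between turns, the greatest cached age grows at speed at most $\nu$. At a turn it cannot increase, because the algorithm keeps the $C$ youngest blocks of a superset of the cache. ∎

### Step two: Growth of the mean count

Let $\eta(s,u)$ be the number of blocks of age below $u$ in one conversation, at time $s$ after its birth. Then

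$$m(t,u)=\Lambda\,\mathbb E\int_0^t\eta(s,u)\,ds.$$

A conversation has $J$ idle periods and at most $B$ blocks, and finite ages grow at speed at least $\mu$. So for every $f\ge0$, summing over its blocks of finite age,

$$\int_0^\infty\sum_bf(y_b(s))\,ds\le\frac{JB}{\mu}\int_0^\infty f(u)\,du.\tag{4}$$

Thus $m$ is nondecreasing and Lipschitz in both arguments, with constants $\Lambda\mathbb EB$ in $t$ and $\Lambda\mathbb E[JB]/\mu$ in $u$.

**Lemma 3.** *Let $c_0=q\mu\beta/\nu$. For $t,u>0$ and $r\ge0$,*

$$m(t+r,u+\beta r)\ge(1+c_0r/u)\,m(t,u).$$

*Proof.* Let $t_1<\dots<t_J$ be the turn times measured from birth, and let $Y=\sum_{j:\,t_j\le t}\eta(t_j,u)$. During an idle period, a block has age below $u$ only if it started below $u$, and then for time at most $u/\mu$. Hence $m(t,u)\le\Lambda u\,\mathbb EY/\mu$.

Suppose $t_J\le t$, and take a block with age below $u$ at time $t_J$. Let $e(u)$ be the later time at which its age reaches $u$. Since $e(u+\beta r)\ge e(u)+\beta r/\nu$ and $r\ge\beta r/\nu$,

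$$\min\{t+r,e(u+\beta r)\}-\min\{t,e(u)\}\ge\beta r/\nu.$$

This block therefore contributes at least $\beta r/\nu$ more to $\int_0^{t+r}\eta(s,u+\beta r)\,ds$ than to $\int_0^t\eta(s,u)\,ds$, and no contribution decreases. Each turn is last with conditional probability at least $q$, so the expected number of such blocks is at least $q\,\mathbb EY$. The increase in $m$ is thus at least $\Lambda q\,\mathbb EY\,\beta r/\nu\ge c_0r\,m(t,u)/u$. ∎

### Step three: Fluctuations

In this step and the next, $\lesssim$ hides a factor $K(1+u)^K$. The constant $K$ depends only on $\Gamma,\mu,\nu,q$, the moments of $B$, and the moment order in use.

**Lemma 4.** *Fix $t,u>0$ and omit them from the notation. For every even $p\ge2$:*

1. *$\mathbb E|N-m|^p\lesssim C^{p/2}$.*
2. *If $m\le C/2$, then $\mathbb P(N^*>3C/4)\lesssim C^{-2}$.*
3. *If $m\ge C/4$, then $\mathbb EW^p\lesssim1$.*
4. *If $m\ge C/2$, then for all integers $n,x\ge0$,*

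$$\mathbb P(N=n,\ W\ge x)\lesssim C^{-1/2}\big(1+x+|n-m|/\sqrt C\big)^{-p}.$$

*Proof.* Conversations, together with their birth times, form a Poisson process. Call its intensity measure $\Pi$. The $k$-th cumulant of a sum $\sum f$ over this process is $\int f^kd\Pi$. The $p$-th central moment is a sum of products of at most $p/2$ cumulants, each of order at least 2. So for $z\ge1$,

$$\int|f|^kd\Pi\lesssim z\ \ \text{for }2\le k\le p\quad\Longrightarrow\quad\mathbb E\Big|\sum f-\int f\,d\Pi\Big|^p\lesssim z^{p/2}.\tag{5}$$

(1) A conversation contributes at most $B$ to $N$, and only within time $u/\mu$ after one of its turns. Its contribution $f$ therefore satisfies

$$\int f^kd\Pi\le\Lambda u\,\mathbb E[JB^k]/\mu\lesssim C.\tag{6}$$

Apply (5).

For the next two parts, put $r_j=j/C$ and $j^*=\lfloor Cu/\beta\rfloor+1$. Let $Z_j=N(t-r_j,u-\beta r_j)$. Let $U_j$ be the total final length of the conversations with a turn in $(t-r_j,t-r_{j-1}]$.

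Consider a block counted in $N^*$ at a lookback $r\in[r_{j-1},r_j)$. Either it is counted by $U_j$, or it existed at time $t-r_j$ with age at most $u-\beta r-\mu(r_j-r)<u-\beta r_j$. Lookbacks beyond $u/\beta$ count nothing. Hence

$$N^*\le\max_{1\le j\le j^*}(Z_j+U_j).\tag{7}$$

For every $k\ge1$, the $k$-th cumulant of $U_j$ is at most $\Lambda\mathbb E[JB^k]/C$. So $\mathbb EU_j^p\lesssim1$.

(2) Here $\mathbb EZ_j\le C/2$. Part (1) applied to $Z_j$ with $p=6$ gives $\mathbb P(Z_j+U_j>3C/4)\lesssim C^{-3}$. Sum over the $j^*\lesssim C$ values of $j$.

(3) By Lemma 3 and $r_j\le u/\beta+1$,

$$g_j:=m-\mathbb EZ_j\ge m\,\frac{c_0r_j}{u+c_0r_j}\gtrsim j.$$

A conversation contributes at most $B$ in absolute value to $Z_j-N$. Its contribution is zero unless it has a turn in $(t-r_j,t]$, or a block whose age at time $t$ lies in $[u,u+\nu r_j]$. By (4), the birth times for which this happens have measure at most $Jr_j+JB\nu r_j/\mu$. So (5) applies to $Z_j-N$ with $z=j$.

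By (7) and Markov's inequality, for every even $p'\ge4$ and $x\ge0$,

$$\mathbb P(W>x)\le\sum_{j=1}^{j^*}\mathbb P\big(|Z_j-N+g_j|+U_j>x+g_j\big)\lesssim\sum_{j\ge1}\frac{j^{p'/2}}{(x+j)^{p'}}\lesssim(1+x)^{1-p'/2}.$$

Taking $p'=2p+4$ proves the claim.

(4) Split the conversations by fair coins into two independent Poisson processes, with corresponding quantities $N_i$ and $W_i$ for $i=1,2$. Then $N=N_1+N_2$ and $W\le W_1+W_2$. Let

$$D_i=1+W_i+|N_i-m/2|/\sqrt C.$$

Parts (1) and (3), applied to each half, give $\mathbb ED_i^p\lesssim1$.

The number of conversations that contribute to $N_i$ is Poisson. By Cauchy–Schwarz and (6), its mean $\kappa$ satisfies $\kappa\gtrsim m^2/C\gtrsim C$. Their contributions are i.i.d. positive integers, whose partial sums visit any given integer at most once. So for every $n'$,

$$\mathbb P(N_i=n')\le\max_k\mathbb P(\mathrm{Poisson}(\kappa)=k)\lesssim C^{-1/2}.$$

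On the event $\{N=n,\ W\ge x\}$, one of the $D_i$ is at least $\frac12(1+x+|n-m|/\sqrt C)$. For each $i$, bound the probability of this by Markov's inequality. Conditionally on half $i$, the other half must then equal $n-N_i$, which has probability $\lesssim C^{-1/2}$. ∎

### Step four: Integration over the eviction boundary

For an integer $k\ge0$, define

$$F_k(t,u)=\mathbb E\big[(C+1-N(t,u))\,\mathbf 1\{N(t,u)\le C<N^*(t,u)+k\}\big].$$

Summing over blocks of finite age, also define

$$I(t)=\sum_be^{-y_b(t)}\,\mathbf 1\{N(t,y_b(t))<C<N^*(t,y_b(t))\}.$$

**Lemma 5.** *For $T\ge1$,*

$$\int_0^T\!\!\int_0^\infty e^{-u}F_k(t,u)\,du\,dt\le K(1+k)^4\frac TC,\qquad\mathbb E\int_0^TI(t)\,dt\le K\frac{\Lambda T}C.$$

*Proof.* Suppose first that $m<C/2$. If $k\le C/4$, Lemma 4(2) gives $F_k\lesssim1/C$. If $k>C/4$, then $F_k\le C+1\le32k^2/C$.

Now suppose that $m\ge C/2$, and put $z=|C-m|/\sqrt C$. When $N=C-l$, the event in $F_k$ forces $W\ge x:=(l-k)^+$. Since $l\le x+k$,

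$$1+l+z\le2(1+k)\big(1+x+|C-l-m|/\sqrt C\big).$$

Lemma 4(4) with $p=4$ gives

$$F_k\lesssim\frac{(1+k)^4}{\sqrt C}\sum_{l\ge0}\frac{1+l}{(1+l+z)^4}\lesssim(1+k)^4\psi(m),$$

where $\psi(x)=C^{-1/2}(1+|x-C|/\sqrt C)^{-2}$ has $\int_{\mathbb R}\psi=2$. In all cases, therefore,

$$F_k\lesssim(1+k)^4\big[C^{-1}+\psi(m)\mathbf 1\{m\ge C/2\}\big].$$

The first term in the bracket contributes at most $KT/C$ to the double integral.

We integrate the second term along the lines $t=t_0+u/\beta$, where $t_0\le T$ and $u\ge u_0:=(-\beta t_0)^+$. On such a line, $\tilde m(u)=m(t_0+u/\beta,u)$ is nondecreasing and Lipschitz. Lemma 3 gives $\tilde m'\ge c_0\tilde m/(\beta u)$ almost everywhere, so $\mathbf 1\{\tilde m\ge C/2\}\le2\beta u\tilde m'/(c_0C)$. The line contributes at most

$$\frac KC\int_{u_0}^\infty e^{-u}(1+u)^K\psi(\tilde m)\,\tilde m'\,du\le\frac{K'}C\,e^{-u_0/2}.$$

Integrating over $t_0\le T$ gives $K'(T+2/\beta)/C$. This proves the first bound.

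For the second bound we use the Mecke equation (Last and Penrose, 2017, Theorem 4.1). For a Poisson process $\mathcal P$ with intensity $\Pi$ and $g\ge0$, it states that

$$\mathbb E\sum_{\omega\in\mathcal P}g(\omega,\mathcal P)=\int\mathbb E\,g(\omega,\mathcal P\cup\{\omega\})\,\Pi(d\omega).$$

Adding a conversation of final length $B$ does not decrease $N$, and raises $N^*$ by at most $B$. Together with (4), this yields

$$\mathbb EI(t)\le\frac\Lambda\mu\,\mathbb E\Big[JB\int_0^\infty e^{-u}F_B(t,u)\,du\Big].$$

Integrate over $t$, apply the first bound, and use $\mathbb E[JB(1+B)^4]<\infty$. ∎

### Step five: The regret bounds

By Lemma 1, $\mathrm{Cost}_T(\text{PT-LRU})-\mathrm{LB}_T=\mathbb E\int_0^T(V-S)\,dt$. Here $v_b=e^{-y_b}$.

*Proof of Theorem 1.* Under (A2), $S(t)$ is the total value of the cached blocks, and

$$w_{(i,x)}=\mathbb E_Q[\phi(L_i+Q-x+1)-\phi(L_i+Q-x)]$$

is nondecreasing in $L_i$. A turn also resets the hazard to its maximum $h(0)$. So no turn increases an age.

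If $\ell=\infty$, then $V(t)=S(t)$ by Lemma 2(1). Otherwise, parts (1) and (3) of Lemma 2 give

$$V(t)-S(t)\le(C-N(t,\ell))\big(e^{-\ell}-e^{-\ell-(\nu-\mu)\sigma}\big)\le(\nu-\mu)\,\sigma\,e^{-\ell}\,(C-N(t,\ell)).$$

This vanishes when $\nu=\mu$, which with Lemma 1 proves (a).

Every $u\in[\ell-\beta\sigma,\ell]$ satisfies $u\ge0$, $e^{-u}\ge e^{-\ell}$, $N(t,u)\le N(t,\ell)\le C$ and $N^*(t,u)>C$. This interval has length $\beta\sigma$. Therefore

$$V(t)-S(t)\le\frac{\nu-\mu}\beta\int_0^\infty e^{-u}(C-N(t,u))\,\mathbf 1\{N(t,u)\le C<N^*(t,u)\}\,du.$$

Taking expectations and applying Lemma 5 with $k=0$ proves (b). ∎

*Proof of Theorem 3.* By Lemma 2(1), $V(t)-S(t)$ is at most the total value of those among the $C$ youngest blocks whose age is finite and at least $\ell$. Each such block has $N(t,y_b(t))<C$, and it has $N^*(t,y_b(t))>C$ by Lemma 2(2). Hence $V(t)-S(t)\le I(t)$, and Lemma 5 applies. ∎

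## B Proof of Theorem 2

Let $\mu=1$, and let conversations be *slow* ($\lambda=\frac12$) or *fast* ($\lambda=1$) with equal probability. An idle page has

$$y'=\lambda+1-e^{-y}\in[1,2].$$

By comparison of these equations, no younger page can overtake an idle fast page.

Choose $\Gamma$ so that $\Lambda=\Gamma C$ gives $m(\infty,3)=C$. By Lemma 3 there is $t_0\ge5$, independent of $C$, such that for every $t\ge t_0$ some $u_t\in[3,3.5]$ has $m(t,u_t)=C$.

At such a time, the ages of slow and of fast pages form independent Poisson processes. Their densities on $[2,5]$ lie between $cC$ and $KC$. The upper bound is (4), and the lower bound comes from conversations with a single turn. The total intensity $\sum_bv_b(t)$ has mean and variance $O(C)$, so it is at most $K_1C$ with probability $1-O(1/C)$, for a constant $K_1$.

We will fix a large integer $k\ge1$ and a small $\varepsilon\le1/48$, both independent of $C$. Put $\delta=\varepsilon/C$ and let $C$ be large.

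**Step one: Near-ties have constant probability.** There are at least $\sqrt C$ levels $u\in5\delta\mathbb Z$ with $|u-u_t|\le C^{-1/2}$. Fix one of them and put $n=C-k-2$.

The count $N(t,u)$ is Poisson with mean $C+O(\sqrt C)$. By Stirling's formula, $\mathbb P(N=n)\ge c_1/\sqrt C$ for large $C$, with $c_1$ independent of $k$ and $\varepsilon$. Given $N=n$, the strip of ages $[u-5\delta,u)$ is occupied with probability at most $K\varepsilon$, which is at most $\frac13$ for small $\varepsilon$. By Lemma 4(4), we can fix $k$ so that $\mathbb P(N=n,\ W>k)\le c_1/(3\sqrt C)$.

So with probability at least $c_1/(3\sqrt C)$, the conversations outside the strip at time $t$, taken by themselves, have $N=n$ and $N^*\le C-2$. Independently, with probability at least $c(\varepsilon)>0$, the strip contains exactly two pages:

- a fast page $\mathsf f$ with age in $[u-5\delta,u-4\delta)$;
- a slow page $\mathsf s$ with age in $[u-3\delta,u-2\delta)$.

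When both events occur, $N(t,u)=C-k$ and $N^*(t,u)\le C$. Lemma 2 then shows that all $C-k$ pages of age below $u$ are cached.

These joint events are disjoint for different $u$, because the $(n+1)$-st youngest page lies in the strip. Their union therefore has probability bounded below independently of $C$. This remains true if we also require total intensity at most $K_1C$.

Given all this, with probability bounded below, the interval $(t,t+\delta/2]$ contains $k+1$ births and no other turn. Ages move by at most $\delta$ in this interval. The first $k$ births leave the cache holding exactly the $C-k$ young pages and the $k$ new ones. At the next birth, PT-LRU evicts $\mathsf s$, the oldest remaining page is $\mathsf f$, and $0<y_{\mathsf s}-y_{\mathsf f}\le4\delta$.

Call this last birth a *trigger*. It is recognizable from the past. Using the times $t\in t_0+\mathbb N/C$ with $t\le T-1$, the expected number of triggers is $\Omega(CT)$.

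**Step two: Improving on a near-tie.** Let $\pi$ copy PT-LRU, except that at a trigger it evicts $\mathsf f$ instead of $\mathsf s$. The resulting episode ends at the next turn that either requests $\mathsf f$ or is a miss for PT-LRU. Until then, $\mathsf f$ remains the oldest page in the cache of PT-LRU.

At that turn the two caches become equal again:

- If $\mathsf f$ is requested, $\pi$ replaces $\mathsf s$ by $\mathsf f$.
- If $\mathsf s$ is requested, PT-LRU replaces $\mathsf f$ by $\mathsf s$.
- On any other miss, PT-LRU evicts $\mathsf f$ and $\pi$ evicts $\mathsf s$.

Every birth ends any current episode and $k\ge1$, so the caches agree just before each trigger. By Lemma 1, the gain of $\pi$ is the expected integral of $v_{\mathsf s}-v_{\mathsf f}$ over the episodes.

During an episode, $(y_{\mathsf f}-y_{\mathsf s})'\ge\frac12-e^{-2}>\frac13$. So at time $r$ after the trigger,

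$$v_{\mathsf s}-v_{\mathsf f}\ge e^{-y_{\mathsf f}}(y_{\mathsf f}-y_{\mathsf s})\ge e^{-y_{\mathsf f}}(r/3-4\delta).$$

The negative part integrates to at most $48\varepsilon^2/C^2$. With conditional probability at least $c_2=e^{-(K_1+\Gamma+1)}$, no turn occurs for time $1/C$. In that case the interval $r\in[1/(2C),1/C]$ contributes at least $e^{-5}/(24C^2)$.

Choose $\varepsilon$ so that also $48\varepsilon^2\le c_2e^{-5}/48$. Each trigger then gains $\Omega(C^{-2})$ in expectation, for a total of $\Omega(T/C)$. ∎

## C Proof of Proposition 1

In this proof we measure time so that $\mu=1$. Rescaling time restores $h\le1$. Let $\Lambda=C/4$, and let turn rates be $n$ (slow) or $ne^{16}$ (fast) with equal probability.

**ET-LRU.** Its scores $\lambda e^{-a}$ decay at a common rate and never fall at a turn. By Lemma 2 with $\nu=\mu$, it always holds the pages with the highest scores. A fast page born within the last 16 time units outranks every slow page.

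For $t\ge16$, the number of such fast pages is Poisson with mean $2C$. For large $C$, it is at least $C$ with probability at least $0.9$, and then no slow page is cached. Slow conversations are independent of this event and return at mean rate $n\Lambda(1-e^{-t})/2$. For $T\ge32$, the cost is therefore at least $(T-16)n\Lambda/4\ge n\Lambda T/8$.

**LRU.** A return after a gap of length $a$ misses only if at least $C$ other conversations are alive at some time during the gap. Their number is Poisson with mean at most $C(1+a)/4$. For $a\le2$, the miss probability is thus at most some $\epsilon_C$ that tends to 0.

A conversation of rate $\lambda$ has on average $\lambda$ finite gaps, each exponential with rate $\lambda+1$. Its expected cost is at most $1+\lambda(e^{-2(\lambda+1)}+\epsilon_C)$, which is at most 2 for large $C$. This proves the second bound. ∎

Each request costs at most 1, and the number of requests in $[0,T]$ divided by $T$ converges in mean to $\Lambda\mathbb EJ$. The separation therefore also holds asymptotically when the horizon is a number of requests, as in Zhang et al.

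## D Proof of Theorem 4

**Step one: Choosing the rent.** Since $\bar h(a)\to0$, all maximizers of (2) lie in a bounded interval that depends only on $\rho$ and $\bar h$. Let $\tau^-$ and $\tau^+$ be the smallest and largest maximizers. Let $\gamma^\pm(\rho)$ be the corresponding left sides of (3).

For $w=0$, the only maximizer is 0. For $w>0$,

$$\Phi(\tau)/w=\mathbb P(G\le\tau)-(\rho/w)\,\mathbb E\min(\tau,G),$$

and the last expectation is strictly increasing in $\tau$. Adding the two optimality inequalities shows that every maximizer at a smaller ratio $\rho/w$ is at least every maximizer at a larger ratio.

Limits of maximizers are maximizers. By dominated convergence, the nonincreasing function $\gamma^+$ is therefore left-continuous, and its right limit is $\gamma^-$. It vanishes for $\rho>1$.

For $w>0$, the maximizers tend to infinity as $\rho\to0$, because $\mathbb P(G\le\tau)$ is strictly increasing. Since $\mathbb P(G=\infty)\ge q$, it follows that $\gamma^+(\rho)\to\infty$ unless all weights vanish almost surely.

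Thus $\rho=\sup\{\rho':\gamma^+(\rho')\ge\gamma\}$ is positive and satisfies $\gamma^-(\rho)\le\gamma\le\gamma^+(\rho)$. One suitably biased coin per conversation, choosing between $\tau^-$ and $\tau^+$, achieves (3).

Let $A\ge1$ bound all timers. Deadline LRU is Algorithm 1 with the age

$$y_b=A+a-\tau_b\ \text{ if }\tau_b>0,\qquad y_b=\infty\ \text{ if }\tau_b=0,$$

where $a$ is the idle time. This is an age rule with $\mu=\nu=1$, and (3) says that $m(\infty,A)=C$. A positive maximizer satisfies $w_bh(\tau_b)=\rho$. So every block of finite age has

$$|v_b(t)-\rho|\le H\,|y_b(t)-A|.\tag{8}$$

**Step two: A bound on every online policy.** Let $\Theta=\mathbb E\sum_{\text{turns}}\sum_{\text{blocks}}\max\Phi$, with the sums over one conversation. For any online policy $\pi$,

$$S^\pi(t)\le\rho C+\sum_{b\text{ cached}}(v_b(t)-\rho).$$

Fix a turn before time $T$ and a block of that conversation. Let $\tau$ be the idle time at which $\pi$ would evict the block if the conversation stayed silent, capped at the horizon. It depends only on that conversation's history, the other conversations, and the randomness of $\pi$. It is therefore conditionally independent of $G$.

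The block stays cached for time $\min(\tau,G)$ in this gap, so its expected contribution is $\mathbb E\Phi(\tau)\le\mathbb E\max\Phi$. Since $\max\Phi\ge0$, summing over all conversations born by time $T$ gives

$$\mathbb E\int_0^TS^\pi(t)\,dt\le(\rho C+\Lambda\Theta)\,T.\tag{9}$$

**Step three: Deadline LRU nearly attains the bound.** Put

$$\ell'=\min(\ell,A+1),\qquad D=C-N(t,\ell')\ge0,\qquad\Delta=|\ell'-A|\le A.$$

The sets of blocks with age below $\ell'$ and below $A$ differ in at most $D+|N(t,A)-C|$ blocks. Lemma 2(1) and (8) give

$$S(t)\ge\rho C+\sum_{b:\,y_b(t)<A}(v_b(t)-\rho)-(\rho+HA)D-H\Delta\,|N(t,A)-C|.\tag{10}$$

By dominated convergence, the expectation of the sum tends to $\Lambda\Theta$ as $t\to\infty$. It remains to bound the last two terms.

Take $t$ so large that $m(\infty,u)-m(t,u)\le1$ for all $u\le A+1$. Lemma 3 gives a constant $c>0$, independent of $C$, such that

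$$m(t,A+z)\ge C+czC-1\quad(0\le z\le1),\qquad m(t,A-z)\le C-czC\quad(0\le z<A).$$

By Lemma 2, $\ell'>A+z$ implies $N(t,A+z)\le C$, and $\ell'<A-z$ implies $N^*(t,A-z)>C$. Each of these events has probability at most $K(1+z\sqrt C)^{-4}$. For the first, use Lemma 4(1) with $p=4$. For the second, use parts (1) and (3) of Lemma 4 if $m(t,A-z)\ge C/4$, and part (2) otherwise.

Hence $\mathbb E\Delta^2\le K/C$. Lemma 4(1) also gives $\mathbb E|N(t,A)-C|^2\le KC$. By Cauchy–Schwarz, $\mathbb E[\Delta\,|N(t,A)-C|]\le K$.

Finally, suppose that $N(t,A+1)>C$. Then $\ell'=\ell$, and $D$ counts those among the $C$ youngest blocks that have age at least $\ell$. Each of them has age below $A+1$ and appears in $I(t)$, as in the proof of Theorem 3. So $D\le e^{A+1}I(t)$. The complementary event has probability at most $KC^{-2}$, and $D\le C$ always. By Lemma 5, the long-run average of $\mathbb ED$ is at most $K$.

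Averaging (10) over time, the long-run savings rate of Deadline LRU is at least $\rho C+\Lambda\Theta-K$. Together with (9) and Lemma 1, this proves the theorem. ∎
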